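# Group-Blind Calibration and Invariant Prediction in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction should mean the same thing for everyone it is applied to. This demand is formalized by *sufficiency*: given the output of the predictor, the label is independent of the group. It appears as calibration within groups in algorithmic fairness and as invariance across environments in domain generalization. Most optimization results for sufficiency assume a binary label and a predictor that is told the group.

We drop both assumptions and determine the complexity of finding an accurate, sufficient, randomized representation. For $k$ groups and $d$ labels, we compute the optimal trade-off between risk and sufficiency gap, up to an additive $\varepsilon$ in the gap, in time $\exp(O(\log k\log d/\varepsilon^2))$ times a polynomial in the input size. Discretizing the predictions, in comparison, takes time exponential in $\min(k,d)$. If an exactly sufficient representation exists, we find one with conditional mutual information at most $\varepsilon$, and the exponent improves to $O(\log k\log d/\varepsilon)$.

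Under Gap-ETH, the latter exponent is optimal up to a constant factor. Already under ETH there is no polynomial-time approximation scheme. We also show that the problem becomes NP-hard at constant accuracy if the representation must be deterministic, or if conditional mutual information is to be minimized on arbitrary instances.

## 1 Introduction

Sufficiency is one of the three standard statistical criteria of fairness, see the book by Barocas, Hardt, and Narayanan [6]. For risk scores it amounts to the calibration within groups studied by Kleinberg, Mullainathan, and Raghavan [21]. If groups are read as training environments, it is the condition behind the invariant risk minimization of Arjovsky, Bottou, Gulrajani, and Lopez-Paz [3]. Wald, Feder, Greenfeld, and Shalit [30] make this correspondence explicit.

In both areas, the group is often known during training but unavailable when a prediction is made. We study this *group-blind* setting.

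**Definition 1 (Sufficient Representation).** Let the features $X$, the group $A\in[k]$, and the label $Y\in[d]$ be jointly distributed. A *representation* is a random variable $S$ with finitely many values that is drawn from a distribution depending only on $X$. It is *sufficient* if $A$ and $Y$ are independent given $S$.

As an example, think of a tool that turns symptoms into a report and is shared by several hospitals. A doctor should be able to read the chances of each diagnosis from the report, no matter in which hospital she works. Listing all symptoms can fail this test because a symptom may point to different diseases in different places. An empty report can fail it as well because the diseases differ in prevalence. The tool has to pool patients so that these differences cancel, and it is not clear whether such a pooling exists.

There are two common ways to measure a violation. The first is due to Liu, Simchowitz, and Hardt [22] for binary labels. The second is used, for example, by Federici, Tomioka, and Forré [15].

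**Definition 2 (Gap and Residual Information).** The *gap* and the *residual information* of a representation $S$ are
$$\operatorname{gap}(S)=\mathbb E\,\mathrm{TV}\big(P_{Y\mid S,A},\,P_{Y\mid S}\big)\qquad\text{and}\qquad \operatorname{res}(S)=I(A;Y\mid S).$$

We measure accuracy with a finite set $\mathcal D$ of decisions and a loss $\ell\colon\mathcal D\times[k]\times[d]\to[0,1]$, such as the classification error. The *risk* of $S$ is $\operatorname{risk}(S)=\min_h\mathbb E\,\ell(h(S),A,Y)$.

The other two standard criteria, demographic parity and equalized odds, are linear constraints on a randomized classifier. Agarwal, Beygelzimer, Dudík, Langford, and Wallach [2] use this to optimize under them, and they point out that calibration lies outside their framework. The obstacle is that sufficiency conditions on the output of the predictor. Arjovsky et al. [3] replace the constraint by a gradient penalty, which Kamath, Tangella, Sutherland, and Srebro [20] show to fail even with two binary features and a known distribution. Exact solutions are available for binary decisions and labels when the group is observed, see Baumann, Hannák, and Heitz [7] and Benger and Ligett [8].

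In general, one can linearize the constraint by enumerating a net of possible predictions. This takes time exponential in $d$ or, by symmetry, in $k$. To our knowledge, it has been open whether one can do better, and no hardness result was known for randomized representations. We show that the right answer is quasi-polynomial time.

### 1.1 Related Work

The model of Kleinberg et al. [21] and the multicalibration of Hébert-Johnson, Kim, Reingold, and Rothblum [18] assume that the group says nothing about the label once the features are known. Then $S=X$ is sufficient and existence is not an issue. Liu et al. [22] do not assume this. They bound the gap in terms of the excess risk over the best predictor that sees the group, which may be large for every group-blind predictor. Feng and Tang [16] optimize over approximately calibrated predictors by discretization and linear programming. Peng [27] avoids an exponential dependence on $d$ for online calibration without groups.

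Earlier hardness results rely on a discrete choice. They concern deterministic risk assignments [21, 25] or, in the work of Gu, Fang, Xu, Guo, and Fan [17], the selection of an invariant set of variables in a linear model. The infimum of $\operatorname{res}(S)$ over all representations is known in cryptography as the *intrinsic information* of Maurer and Wolf [24].

Our algorithm uses the fact that conditioning on a few samples removes correlation. This idea underlies the rounding schemes of Barak, Raghavendra, and Steurer [5] and Raghavendra and Tan [28], as well as the separability test of Brandão, Christandl, and Yard [10]. Closest to our use of it is the de Finetti theorem of Brandão and Harrow [11]. Our main lower bound builds on the birthday repetition of Aaronson, Impagliazzo, and Moshkovitz [1], in the partition form of Babichenko, Papadimitriou, and Rubinstein [4]. We combine it with secret sharing in the style of the zero-knowledge proofs of Dwork, Feige, Kilian, Naor, and Safra [14].

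## 2 Contribution

This section surveys the results and the ideas behind them. Throughout, $N$ is the length of the input.

### 2.1 Structural Insights

Every representation can be replaced by one whose size does not depend on the feature space.

**Theorem 3.** *For every representation $S^*$ and integer $r\ge1$, there is a representation $S$ with at most $|\mathcal D|d^r$ values such that*
$$\operatorname{risk}(S)\le\operatorname{risk}(S^*)\qquad\text{and}\qquad\operatorname{gap}(S)\le\operatorname{gap}(S^*)+\sqrt{\frac{\ln k}{2r}}.$$
*If $S^*$ is sufficient, then also $\operatorname{res}(S)\le(\ln k)/r$.*

The new representation consists of a decision and a short list of synthetic labels drawn from $P_{Y\mid S^*}$. The list is in general far too short to estimate that distribution. However, all its entries together reveal at most $\ln k$ nats about the group, so a typical entry adds little to its predecessors. The true label behaves like one more entry and therefore adds little as well. Theorem 8 shows unconditionally that $\Omega(\log k\log d/\varepsilon)$ bits can be necessary for residual information $\varepsilon$, and $\Omega(1/\varepsilon^2)$ bits for gap $\varepsilon$.

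### 2.2 Algorithms

That the true label behaves like one more entry is a *linear* condition on the rule that generates the list from $X$. We can thus search for this rule without knowing $S^*$. Table 1 gives the resulting running times. Only the first row follows from discretization.

| Compared with | Guarantee | Running time | Reference |
|---|---|---|---|
| $\operatorname{gap}\le\gamma$ | $\operatorname{gap}\le\gamma+\varepsilon$ | $\mathrm{poly}(N)\,(2/\varepsilon)^{O(\min(k,d))}$ | Proposition 15 |
| $\operatorname{gap}\le\gamma$ | $\operatorname{gap}\le\gamma+\varepsilon$ | $\mathrm{poly}(N)\exp(O(\ln k\ln d/\varepsilon^2))$ | Theorem 16 |
| sufficient | $\operatorname{res}<\varepsilon$ | $\mathrm{poly}(N)\exp(O(\ln k\ln d/\varepsilon))$ | Theorem 16 |

**Table 1.** In each row, the risk of the output is at most that of every representation it is compared with.

The distribution need not be given as a table. For an arbitrary feature space, it is enough to have unlabeled samples and an estimate of $P_{A,Y\mid X}$ (Theorem 18).

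### 2.3 Hardness

A reduction to our problem faces an unusual difficulty. The conditional distributions of $X$ given $S$ must average to the input distribution. If $S$ is to encode a satisfying assignment, we have to write down this average without knowing the assignment. We achieve this by masking the assignment so that all relevant local views of it have a known distribution. A second gadget keeps $S$ from revealing which local view $X$ contains. Table 2 lists the consequences, together with two variants that are harder still.

| Task | Lower bound | Reference |
|---|---|---|
| gap $0$ or at least a constant | no time $N^{o(\log N)}$ under Gap-ETH | Theorem 12 |
| residual information $0$ or at least $\varepsilon$ | exponent $\Omega(\ln k\ln d/\varepsilon)$ under Gap-ETH | Theorem 12 |
| least residual information up to any additive constant | NP-hard | Theorem 13 |
| deterministic $S$ and $d=2$, gap $0$ or at least a constant | NP-hard | Theorem 14 |

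**Table 2.** All lower bounds hold without any requirement on the risk.

### 2.4 Summary and Outlook

Under Gap-ETH, our running times are tight for the gap at small constant accuracy. For the residual information, they are tight in $k$, $d$, and $\varepsilon$ simultaneously. For the gap with $\varepsilon\to0$, the time exponent lies between $1/\varepsilon$ and $1/\varepsilon^2$ times $\ln k\ln d$, and we leave its exact order open. We also do not know whether the logarithmic loss can be handled in the same time as finite decision problems and the Brier loss.

## 3 Preliminaries

### 3.1 Notation

We write $[k]=\{1,\dots,k\}$ and assume $k,d\ge2$ and $0<\varepsilon\le1$. Entropy $H$, mutual information $I$, and relative entropy $\mathrm{KL}$ are measured in nats. The total variation distance $\mathrm{TV}$ of two random variables is that of their laws. We freely use the chain rule, data processing, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

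A representation is specified by its *channel* $q(z\mid x)=\Pr[S=z\mid X=x]$. For a value $z$ of positive probability, let $Q_z$ be the law of $(A,Y)$ given $S=z$, and let $Q_z^\times$ be the product of its marginals. Then
$$\operatorname{gap}(S)=\mathbb E\,\mathrm{TV}(Q_S,Q_S^\times),\qquad\operatorname{res}(S)=\mathbb E\,\mathrm{KL}(Q_S\,\|\,Q_S^\times).\tag{1}$$
In particular, both measures are symmetric in $A$ and $Y$ and vanish exactly if $S$ is sufficient.

### 3.2 Problem Definitions

Except in Section 7, the feature space is finite, and distributions and losses are tables of rationals.

> **Sufficient Representation**
>
> **Input:** A distribution of $(X,A,Y)$, a loss $\ell$, and rationals $\gamma\ge0$ and $\varepsilon$.
>
> **Task:** Find a representation with gap at most $\gamma+\varepsilon$ whose risk is at most that of every representation with gap at most $\gamma$, or correctly report that no representation has gap at most $\gamma$.

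Our main lower bounds hold for the following promise problem, which reduces to the one above with $\gamma=0$ and accuracy $\varepsilon/2$.

> **Sufficiency Testing**
>
> **Input:** A distribution of $(X,A,Y)$ and a rational $\varepsilon$.
>
> **Task:** Distinguish the case that a sufficient representation exists from the case that every representation $S$ has both $\operatorname{gap}(S)\ge\varepsilon$ and $\operatorname{res}(S)\ge\varepsilon$.

Call a CNF formula with $m$ clauses *$\Delta$-sparse* if each clause has three distinct variables and each variable occurs in at most $\Delta$ clauses. Call it *$\eta$-unsatisfiable* if every assignment violates at least $\eta m$ clauses.

> **Gap-3SAT$(\eta,\Delta)$**
>
> **Input:** A $\Delta$-sparse formula with $m$ clauses.
>
> **Task:** Distinguish satisfiable from $\eta$-unsatisfiable formulas.

By Dinur's PCP theorem [12] and degree reduction [26], there are constants $\eta,\Delta>0$ and a polynomial-time reduction from 3SAT with $m_0$ clauses to Gap-3SAT$(\eta,\Delta)$ with $m\le m_0\operatorname{polylog}(m_0)$. The Exponential Time Hypothesis (ETH) rules out time $2^{o(m_0)}$ for 3SAT [19]. It therefore rules out time $2^{O(m^{1-\delta})}$ for Gap-3SAT, for every $\delta>0$. Gap-ETH [13, 23] states that, for some constants $\eta,\Delta,\lambda_0>0$, Gap-3SAT$(\eta,\Delta)$ cannot be solved in time $O(2^{\lambda_0m})$.

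## 4 Structural Insights

### 4.1 Transcripts

We first bound the gap by comparing the label with a substitute.

**Lemma 4.** *Let $S$ be a representation and let $Y'$ be any $[d]$-valued random variable on the same probability space. Then*
$$\operatorname{gap}(S)\le\mathrm{TV}\big((S,A,Y),(S,A,Y')\big)+\sqrt{I(A;Y'\mid S)/2}+\mathrm{TV}\big((S,Y),(S,Y')\big).$$

*Proof.* Consider the following four laws on triples $(z,a,y)$, in this order:
$$P_{S,A,Y},\qquad P_{S,A,Y'},\qquad P_{S,A}\,P_{Y'\mid S},\qquad P_{S,A}\,P_{Y\mid S}.$$
The gap is the distance between the first and the last. The first step gives the first summand. The relative entropy of the second law with respect to the third is $I(A;Y'\mid S)$, so Pinsker's inequality bounds the second step. Summing over $a$ shows that the third step equals the last summand. ∎

**Definition 5 (Transcript).** A *transcript* of length $r$ is a representation $T=(D,Y_1,\dots,Y_r)$ with values in $\mathcal D\times[d]^r$. Its *cost* is $\mathbb E\,\ell(D,A,Y)$ and its *prefixes* are $T_j=(D,Y_1,\dots,Y_j)$. Let $\Pi_\gamma$ be the set of all laws of triples $(T,A,Y)$ such that, for all $0\le j<r$,

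- **(C1)** $(T_j,Y)$ and $(T_j,Y_{j+1})$ have the same law, and
- **(C2)** $\mathrm{TV}\big((T_j,A,Y),(T_j,A,Y_{j+1})\big)\le\gamma$.

With one auxiliary variable for each absolute value in (C2), the set $\Pi_\gamma$ is described by $\mathrm{poly}(|\mathcal D|kd^r)$ linear constraints. The next two lemmas translate between representations and transcripts.

**Lemma 6.** *Let $\operatorname{gap}(S^*)\le\gamma$. For every $r$, there is a transcript $T$ of length $r$ and cost $\operatorname{risk}(S^*)$ such that the law of $(T,A,Y)$ is in $\Pi_\gamma$.*

*Proof.* Given $S^*=z$, let $D$ be the optimal decision for $z$, and draw $Y_1,\dots,Y_r$ independently from $P_{Y\mid S^*=z}$ with fresh randomness. Since $S^*$ is generated from $X$, so is $T$, and it has the claimed cost.

The pairs $(S^*,Y)$ and $(S^*,Y_{j+1})$ have the same law. The triple $(S^*,A,Y_{j+1})$ has law $P_{S^*,A}P_{Y\mid S^*}$, so its distance from $(S^*,A,Y)$ is $\operatorname{gap}(S^*)$. Given $S^*$, the prefix $T_j$ is independent of $(A,Y,Y_{j+1})$. Replacing $S^*$ by $T_j$ thus applies the same channel to both sides of each comparison. Data processing yields (C1) and (C2). ∎

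**Lemma 7.** *Let $T$ be a transcript of length $r$ such that the law of $(T,A,Y)$ is within total variation distance $\xi$ of $\Pi_\gamma$. Let $S=T_J$ for an independent uniform $J\in\{0,\dots,r-1\}$. Then $S$ has at most $|\mathcal D|d^r$ values, its risk is at most the cost of $T$, and*
$$\operatorname{gap}(S)\le\gamma+4\xi+\sqrt{\frac{\ln k}{2r}}.$$
*If $\gamma=\xi=0$, then $\operatorname{res}(S)\le(\ln k)/r$.*

*Proof.* There are $|\mathcal D|\sum_{j<r}d^j\le|\mathcal D|d^r$ prefixes. Each contains $D$, which bounds the risk. Set $Y'=Y_{J+1}$. The length of $S$ determines $J$, so the chain rule gives
$$I(A;Y'\mid S)=\frac1r\sum_{j=0}^{r-1}I(A;Y_{j+1}\mid T_j)=\frac{I(A;Y_1,\dots,Y_r\mid D)}{r}\le\frac{\ln k}{r}.$$
The two distances in Lemma 4 are the averages over $j$ of the distances in (C2) and (C1). Changing the law of $(T,A,Y)$ by $\xi$ changes each of them by at most $2\xi$. They are hence at most $\gamma+2\xi$ and $2\xi$, and the bound on the gap follows. If $\gamma=\xi=0$, then $(S,A,Y)$ and $(S,A,Y')$ have the same law, so $\operatorname{res}(S)=I(A;Y'\mid S)$. ∎

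Theorem 3 follows from Lemmas 6 and 7 with $\gamma=\operatorname{gap}(S^*)$ and $\xi=0$.

### 4.2 The Size of Representations

A representation $S$ has at least $\exp(H(S))$ values, so lower bounds on its entropy limit any improvement of Theorem 3.

**Theorem 8.** *In each of the following cases, there is an instance with the stated property in which $S=X$ is sufficient.*

1. *Let $R,s,t$ be positive integers with $Rt\le2^s$ and $Rs\le2^t$. Let $k=Rt2^s$, $d=Rs2^t$, and $\varepsilon=(\ln2)/(2R)$. Then $\operatorname{res}(S)\le\varepsilon$ implies $H(S)\ge\ln k\ln d/(16\varepsilon)$.*
2. *Let $M$ be a power of two, $k=d=2M$, and $\varepsilon=1/(8\sqrt M)$. Then $\operatorname{gap}(S)\le\varepsilon$ implies $H(S)\ge1/(2048\varepsilon^2)$.*

*Proof.* For the first claim, let $X$ consist of $R$ independent uniform binary matrices with $t$ rows and $s$ columns. The group is a uniformly chosen row of a uniformly chosen matrix, given by its position and its content. The label is an independently chosen column, given in the same way. The two are independent given $X$.

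The positions are functions of $A$ and $Y$, respectively, so conditioning on them does not increase $I(A;Y\mid S)$. They are also independent of $(X,S)$. The row and the column cross in any given entry $e$ with probability $1/(R^2st)$, and then both determine $X_e$. Hence
$$\operatorname{res}(S)\ge\frac{\sum_eH(X_e\mid S)}{R^2st}\ge\frac{Rst\ln2-H(S)}{R^2st}.$$
Thus $\operatorname{res}(S)\le\varepsilon$ forces $H(S)\ge\frac12Rst\ln2$. The claim follows from $\ln k\le2s\ln2$ and $\ln d\le2t\ln2$.

For the second claim, let $X$ be uniform on $\{\pm1\}^M$, let $G$ be a Hadamard matrix of order $M$, and put $Z=GX/\sqrt M$. Let $B_i\in\{\pm1\}$ be the sign of $Z_i$, with the sign of $0$ being $1$. For independent uniform $i,j\in[M]$, set $A=(i,B_i)$ and $Y=(j,X_j)$. These are again independent given $X$. By (1) and $|G_{ij}|=1$,
$$\begin{aligned}\operatorname{gap}(S)&=\frac1{2M^2}\sum_{i,j}\mathbb E\,|\mathrm{Cov}(B_i,X_j\mid S)|\ \ge\ \frac1{2M^{3/2}}\sum_i\mathbb E\,\mathrm{Cov}(B_i,Z_i\mid S)\\&\ge\frac1{2M^{3/2}}\sum_i\Big(\mathbb E|Z_i|-\mathbb E\big|\mathbb E[Z_i\mid S]\big|\Big).\end{aligned}$$
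Since $\mathbb EZ_i^2=1$ and $\mathbb EZ_i^4\le3$, Hölder's inequality gives $\mathbb E|Z_i|\ge1/\sqrt3>1/2$. Orthogonality, Pinsker's inequality, and the independence of the $X_j$ give
$$\mathbb E\big\|\mathbb E[Z\mid S]\big\|_2^2=\mathbb E\big\|\mathbb E[X\mid S]\big\|_2^2\le2\sum_jI(X_j;S)\le2H(S).$$
If $H(S)\le M/32=1/(2048\varepsilon^2)$, the subtracted terms sum to at most $M/4$ by Cauchy–Schwarz. Then $\operatorname{gap}(S)>1/(8\sqrt M)$. ∎

## 5 Hardness Results

In this section, $\varphi$ is an instance of Gap-3SAT$(\eta,\Delta)$ with $m$ clauses. All constants may depend on $\eta$ and $\Delta$.

### 5.1 Masking a Formula

We turn $\varphi$ into a system $\Psi$ of constraints over $\mathbb F_2$. Every variable $v$ is replaced by three *shares* $v_1,v_2,v_3$, whose sum stands for its value. A clause on the variables $u,v,w$ is satisfied exactly if $(u+e)(v+f)(w+g)=0$ for suitable constants $e,f,g\in\mathbb F_2$. As $3=1$ in $\mathbb F_2$, this is equivalent to
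$$\sum_{\rho\in[3]^3}\tau_\rho=0,\qquad\text{where }\tau_\rho=(u_{\rho_1}+e)(v_{\rho_2}+f)(w_{\rho_3}+g).$$
For each clause, we add a $27\times3$ matrix of new bits with rows indexed by $[3]^3$. Its 30 constraints require that each row $\rho$ sums to $\tau_\rho$ and each column sums to $0$.

The system $\Psi$ has $30m$ constraints and at most $90m$ bits. A constraint reads at most 27 bits, and a bit is read by at most $9\Delta$ constraints. A *unit* is either the three shares of a variable or the 81 entries of a matrix. A set of constraints is *scattered* if no two of them read from the same unit. A set of bits is *scattered* if no two of them lie in the same unit. We write $V(\mathcal C)$ for the bits read by the constraints in $\mathcal C$.

**Lemma 9.** *If $\varphi$ is $\eta$-unsatisfiable, every assignment violates at least $\eta m$ constraints of $\Psi$. If $\varphi$ is satisfiable, there is a random solution $W$ of $\Psi$ with the following property. For every scattered set $\mathcal C$ of constraints and every scattered set $B$ of bits, the restriction of $W$ to $V(\mathcal C)\cup B$ is uniform among the assignments to these bits that satisfy $\mathcal C$.*

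*Proof.* Adding the 30 constraints of a clause gives $\sum_\rho\tau_\rho=0$. Every clause that is violated by the sums of the shares therefore has a violated constraint. This proves the first statement.

Now fix a satisfying assignment of $\varphi$. Independently for each variable, choose uniform shares with the correct sum. Given the shares, choose each matrix independently and uniformly among those satisfying its constraints. Such matrices exist because $\sum_\rho\tau_\rho=0$. More precisely, if we delete any one row and any one column, every choice of the remaining $26\times2$ entries has exactly one valid completion. These entries are hence uniform and independent of the shares.

A constraint reads at most one share of each variable. So $V(\mathcal C)\cup B$ contains at most two shares of each variable, and these shares are jointly uniform. From each matrix, the set contains at most one full row or column and at most one further entry. If there is no full row or column, that entry is uniform.

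If there is a full row, delete another row and a column, both avoiding the further entry. If there is a full column, delete another column and a row, again both avoiding the further entry. This is possible because there are three columns. In both cases, exactly one entry of $V(\mathcal C)\cup B$ is deleted. The constraint in $\mathcal C$ determines it from the other bits of $V(\mathcal C)$.

Thus one entry per constraint is determined by that constraint, and all other bits of $V(\mathcal C)\cup B$ are independent and uniform. This is the uniform distribution on the assignments satisfying $\mathcal C$. ∎

### 5.2 Randomized Representations

We group the constraints and the bits into blocks that hardly overlap. Let $\kappa=414\Delta$.

**Lemma 10.** *Let $s,t$ be positive integers with $st\le m$. In polynomial time, we can partition the constraints into scattered sets $\mathcal C_1,\dots,\mathcal C_K$ of size at most $s$, and the bits into scattered sets $B_1,\dots,B_L$ of size at most $t$, such that*
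$$K\le\kappa m/s,\qquad L\le\kappa m/t,\qquad|V(\mathcal C_i)\cap B_j|\le1\ \text{ for all }i,j.$$

*Proof.* Place each constraint in the first admissible block. At most $30m/s$ blocks are full, and at most $90\Delta$ blocks contain a constraint that shares a unit with the current one. So $K\le30m/s+90\Delta+1\le\kappa m/s$.

Then place the bits in the same way. For a bit $u$, at most $90m/t$ blocks are full and at most 80 contain a bit of its unit. We also avoid every block that meets a set $V(\mathcal C_i)$ containing $u$. This excludes at most $9\Delta\cdot27s\le243\Delta m/t$ blocks. So $L\le(171+243\Delta)m/t\le\kappa m/t$. ∎

**Lemma 11.** *There is a rational constant $\lambda>0$ such that the following holds for all integers $s,t\ge\log_2m$ with $1\le st\le m$. In time $2^{O(s+t)}$, we can construct a distribution of $(X,A,Y)$ with $\ln k=O(s)$ and $\ln d=O(t)$ such that*

- *if $\varphi$ is satisfiable, there is a sufficient representation, and*
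- *if $\varphi$ is $\eta$-unsatisfiable, every representation has gap and residual information at least $\lambda st/m$.*

*Proof.* Take the blocks of Lemma 10. Draw $(i,j)$ uniformly from $[K]\times[L]$. Then draw a uniform assignment to $V(\mathcal C_i)\cup B_j$ that satisfies $\mathcal C_i$. Let $\alpha$ and $\beta$ be its restrictions to $V(\mathcal C_i)$ and $B_j$, and set $X=(i,\alpha,j,\beta)$.

To generate the group and the label, choose one of the following four cells uniformly and independently of $X$. Here, $(i',j')$ is a fresh uniform element of $[K]\times[L]$, and labels in angle brackets are distinct from those in parentheses.

| | answer label | index label |
|---|---|---|
| **answer group** | $A=(i,\alpha),\ Y=(j,\beta)$ | $A=(i,\alpha),\ Y=\langle i',j'\rangle$ |
| **blank group** | $A=\bot,\ Y=(j,\beta)$ | $A=\bot,\ Y=\langle i,j\rangle$ |

We have $k\le K2^{27s}+1$ and $d\le L2^t+KL$. Since $K,L\le\kappa m\le\kappa2^{\min(s,t)}$, the bounds on size and time follow.

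*Satisfiable formulas.* Draw $W$ as in Lemma 9. Independently, draw a uniform pair $(i,j)$, and let $\alpha$ and $\beta$ be the restrictions of $W$. By Lemma 9, the tuple $(i,\alpha,j,\beta)$ has the law of $X$. The conditional law of $W$ given this tuple is therefore a channel, and it defines a representation $S=W$ that is independent of $(i,j)$.

Condition on $S=w$ and on any value of $A$. With probability $1/2$, the label is $(j,w|_{B_j})$ for a uniform $j$. Otherwise, it is a uniform index label. This law does not depend on the value of $A$, so $S$ is sufficient.

*Unsatisfiable formulas.* Fix a representation and one of its values $z$. Let $\mu$ be the law of $X$ given $S=z$, and abbreviate $Q=Q_z$ and $Q^\times=Q_z^\times$. By (1), it suffices to bound $\mathrm{TV}(Q,Q^\times)$ and $\mathrm{KL}(Q\|Q^\times)$ from below. Note that the cell and the pair $(i',j')$ are independent of $(X,S)$. Let $\theta$ be the distance between the law of $(i,j)$ under $\mu$ and the uniform law $\nu$. Set $\theta_0=\eta/(40\Delta\kappa)$.

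First assume $\theta\ge\theta_0$. Choose a set $E$ of index pairs with $\mu(E)-\nu(E)=\theta$. Consider the event that $A=\bot$ and $Y$ is an index label from $E$. Its probability is $\mu(E)/4$ under $Q$ and $(\mu(E)+\nu(E))/8$ under $Q^\times$. Hence $\mathrm{TV}(Q,Q^\times)\ge\theta_0/8$, and Pinsker's inequality gives $\mathrm{KL}(Q\|Q^\times)\ge\theta_0^2/32$.

Now assume $\theta<\theta_0$. Call $i$ *light* if $\mu(i)<1/(2K)$, and call $j$ *light* if $\mu(j)<1/(2L)$. There are at most $2\theta K$ and $2\theta L$ light indices, respectively. A constraint is *lost* if it lies in a light block or reads a bit from a light block. The number of lost constraints is at most
$$2\theta Ks+2\theta Lt\cdot9\Delta\le20\Delta\kappa\theta m\le\eta m/2.$$

Say that $(i,\alpha)$ and $(j,\beta)$ *clash* if $\alpha$ and $\beta$ disagree on a common bit. Independently for all indices that are not light, draw $\alpha_i$ from $\mu(\alpha\mid i)$ and $\beta_j$ from $\mu(\beta\mid j)$. For light $j$, fix $\beta_j$ arbitrarily. Together, the $\beta_j$ assign a value to every bit. By Lemma 9, they violate at least $\eta m/2$ constraints that are not lost.

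Take such a constraint and let $\mathcal C_i$ be its block. Since $\alpha_i$ satisfies it, it reads a bit $u$ on which $\alpha_i$ disagrees with some $\beta_j$. Neither $i$ nor $j$ is light. The pair $(i,j)$ determines $u$ by Lemma 10, and $u$ determines the constraint because $\mathcal C_i$ is scattered. So, for every outcome, at least $\eta m/2$ pairs of non-light indices clash. Taking expectations gives
$$Q^\times(\text{clash})\ \ge\ \frac14\sum_{i,j\text{ not light}}\mu(i)\mu(j)\Pr[(i,\alpha_i)\text{ and }(j,\beta_j)\text{ clash}]\ \ge\ \frac{\eta m}{32KL}\ \ge\ \frac{\eta}{32\kappa^2}\cdot\frac{st}{m}.$$

Under $Q$, a clash is impossible because $\alpha$ and $\beta$ are restrictions of one assignment. Therefore $\mathrm{TV}(Q,Q^\times)\ge Q^\times(\text{clash})$. Data processing gives $\mathrm{KL}(Q\|Q^\times)\ge-\ln(1-Q^\times(\text{clash}))\ge Q^\times(\text{clash})$.

As $st\le m$, both cases are covered by any positive rational $\lambda\le\min\{\theta_0^2/32,\ \eta/(32\kappa^2)\}$. ∎

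**Theorem 12.** *Sufficiency Testing obeys the following lower bounds.*

1. *For some constant $\varepsilon>0$, it cannot be solved in time $N^{O(\log^{1-\delta}N)}$ for any $\delta>0$ under ETH, nor in time $N^{o(\log N)}$ under Gap-ETH.*
2. *Under Gap-ETH, there is a constant $\lambda'>0$ such that it cannot be solved in time $\mathrm{poly}(N)\exp(\lambda'\ln k\ln d/\varepsilon)$. This holds on the instances of Lemma 11 with $\varepsilon=\lambda st/m$, for every admissible choice of $s$ and $t$ computable in time $\mathrm{poly}(m)$.*
3. *It is NP-hard if $1/\varepsilon$ is given in unary.*

*Proof.* For the first claim, apply Lemma 11 with $s=t=\lfloor\sqrt m\rfloor$ and $\varepsilon=\lambda/4$. Then $\log N=O(\sqrt m)$. The two running times would solve Gap-3SAT in time $2^{O(m^{1-\delta/2})}$ and $2^{o(m)}$, respectively, where we may assume $\delta<1$.

For the second claim, note that $\ln k\ln d/\varepsilon=O(m)$ with a constant independent of $s$ and $t$. Moreover, $s,t\le m/\log_2m$, so $\mathrm{poly}(N)$ and the time for the construction are $2^{o(m)}$. A small enough $\lambda'$ would thus contradict Gap-ETH.

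For the third claim, take $s=t=\lceil\log_2m\rceil$ and $1/\varepsilon=\lceil m/\lambda\rceil$. The reduction then runs in polynomial time. ∎

### 5.3 Minimizing the Residual Information

Our guarantee for the gap holds on all instances, while the one for the residual information assumes that a sufficient representation exists. The next theorem explains this difference.

**Theorem 13.** *For every constant $C$, it is NP-hard to approximate the intrinsic information $\inf_S\operatorname{res}(S)$ within an additive error of $C$.*

*Proof.* Identify the constraints of $\Psi$ with $\mathbb Z_{30m}$. Let $X=(c,\alpha)$, where $c$ is a uniform constraint and $\alpha$ is a uniform satisfying assignment to its bits. Let $U$ be a uniform bit among those read by $c$, and let $R$ be uniform on $\mathbb Z_{30m}$. With probability $1/3$, set $A=Y=(1,U,\alpha(U))$. Otherwise, set $A=(2,R)$ and $Y=(2,R+c)$.

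Both $A$ and $Y$ reveal which case occurred, and the case is independent of $(X,S)$. Let $h_0$ be its entropy. Since $I(R;R+c\mid S)=I(c;S)$, we get
$$\operatorname{res}(S)=h_0+\tfrac13H(U,\alpha(U)\mid S)+\tfrac23I(c;S).$$
Put $I_0=h_0+H(U)/3$ and $h=H(\alpha(U)\mid U,S)$. Data processing gives $I(U;S)\le I(c;S)$, and so
$$\operatorname{res}(S)\ge I_0+\tfrac13\big(h+I(c;S)\big).\tag{2}$$

If $\varphi$ is satisfiable, Lemma 9 with $\mathcal C=\{c\}$ and $B=\emptyset$ gives a representation $S=W$ that is independent of $c$ and extends $\alpha$. It has $\operatorname{res}(S)=I_0$.

Let $\varphi$ be $\eta$-unsatisfiable and let $S$ be any representation. Define $w_z(u)$ as a most likely value of $\alpha(U)$ given $S=z$ and $U=u$, and arbitrarily if this event is impossible. The entropy of a distribution with largest mass $p$ is at least $-\ln p\ge1-p$. Hence $\Pr[w_S(U)\ne\alpha(U)]\le h$.

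If $w_S$ violates $c$, it differs from $\alpha$ on one of at most 27 bits, so this happens with probability at most $27h$. If $c$ were independent of $S$, it would happen with probability at least $\eta/30$ by Lemma 9. Pinsker's inequality yields
$$\eta/30\le27h+\sqrt{I(c;S)/2}.$$
By (2), $\operatorname{res}(S)\ge I_0+\lambda_1$ for a constant $\lambda_1>0$. The number $I_0$ can be computed to any constant precision in polynomial time.

Finally, we amplify $\lambda_1$. For two independent instances, the chain rule gives
$$I(A_1A_2;Y_1Y_2\mid S)\ge I(A_1;Y_1\mid S)+I(A_2;Y_2\mid S,A_1,Y_1).$$
By independence, $S$ is a representation for the first instance and $(S,A_1,Y_1)$ is one for the second. So the infimum is superadditive, and product channels show that it is additive. Taking more than $2C/\lambda_1$ independent copies completes the proof. ∎

### 5.4 Deterministic Representations

Randomization is essential for our algorithms, even with a binary label.

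**Theorem 14.** *For $d=2$ and some constant $\varepsilon>0$, it is NP-hard to distinguish whether some function of $X$ is sufficient or every function of $X$ has gap at least $\varepsilon$.*

*Proof.* We use a standard variant of Schaefer's reduction to one-in-three satisfiability [29]. For each clause $l_1\vee l_2\vee l_3$ of $\varphi$, take new elements $e_1,\dots,e_4$ and form the six sets
$$\{\bar l_1,e_1,e_2\},\quad\{e_2,l_2,e_3\},\quad\{e_3,e_4,\bar l_3\},\quad\{l_1,\bar l_1\},\quad\{l_2,\bar l_2\},\quad\{l_3,\bar l_3\}.$$
The true literals of an assignment can be extended by new elements to meet each of the six sets exactly once if and only if the clause is satisfied. If $\varphi$ is satisfiable, some set $Z$ hence meets all $6m$ sets exactly once. If it is $\eta$-unsatisfiable, every $Z$ fails on at least $\eta m$ of them, counted with multiplicity.

The features are the literals, the new elements, and a symbol $\star$. One group has probability $1/2$. In it, $X=\star$ and $Y\in\{0,1\}$ is a fair coin. Each of the $6m$ sets $E$ is a further group of probability $1/(12m)$. In it, $X$ is uniform on $E\cup\{\star\}$, and $Y=1$ exactly if $X=\star$.

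If $Z$ meets every set once, the indicator of $Z\cup\{\star\}$ is sufficient, as the label has conditional mean $1/2$ or $0$ regardless of the group. Conversely, take any function of $X$. Let $Z$ contain the other features with the same value as $\star$, and let $p$ be the conditional mean of $Y$ given this value. Then
$$\operatorname{gap}(S)\ge\frac12\Big|p-\frac12\Big|+\frac1{48m}\sum_E\Big|p-\frac1{1+|Z\cap E|}\Big|\ge\frac1{48m}\sum_E\Big|\frac12-\frac1{1+|Z\cap E|}\Big|.$$
Every set with $|Z\cap E|\ne1$ contributes at least $1/6$ to the last sum. For an $\eta$-unsatisfiable formula, the gap is thus at least $\eta/288$. ∎

## 6 Algorithms

### 6.1 Few Labels or Few Groups

For comparison, we record what the usual discretization achieves.

**Proposition 15.** *Sufficient Representation can be solved in time $\mathrm{poly}(N)\,(2/\varepsilon)^{O(\min(k,d))}$.*

*Proof.* By symmetry, assume $d\le k$. The distributions on $[d]$ with denominator $\lceil d/\varepsilon\rceil$ form an $(\varepsilon/2)$-net of size $(2/\varepsilon)^{O(d)}$. Consider representations $S=(F,D)$ consisting of a net point and a decision, and let $Y'$ be a fresh sample from $F$. We minimize $\mathbb E\,\ell(D,A,Y)$ subject to
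$$\mathrm{TV}\big((S,A,Y),(S,A,Y')\big)\le\gamma+\varepsilon/2\qquad\text{and}\qquad\mathrm{TV}\big((S,Y),(S,Y')\big)\le\varepsilon/2.$$
This is a linear program in the channel. Any $S^*$ with gap at most $\gamma$ gives a feasible solution of value $\operatorname{risk}(S^*)$, by rounding $P_{Y\mid S^*}$ to the net and keeping the optimal decision. Every feasible solution has gap at most $\gamma+\varepsilon$ by Lemma 4, since $I(A;Y'\mid S)=0$. ∎

### 6.2 The General Case

We now replace the net by transcripts.

**Theorem 16.** *Sufficient Representation can be solved deterministically in time*
$$\mathrm{poly}(N)\exp\big(O(\ln k\ln d/\varepsilon^2)\big).$$
*Moreover, in time $\mathrm{poly}(N)\exp(O(\ln k\ln d/\varepsilon))$, we can either correctly report that no sufficient representation exists, or find a representation with $\operatorname{res}(S)<\varepsilon$ whose risk is at most that of every sufficient representation. In particular, Sufficiency Testing can be solved in the latter time.*

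*Proof.* Fix a length $r$. For every feature $x$ and every $\omega\in\mathcal D\times[d]^r$, introduce a variable $q(\omega\mid x)\ge0$, with $\sum_\omega q(\omega\mid x)=1$. These variables describe a transcript $T$, and
$$\Pr[T=\omega,A=a,Y=y]=\sum_xq(\omega\mid x)\Pr[X=x,A=a,Y=y]$$
is linear in them. We minimize the cost of $T$ subject to this law lying in $\Pi_\gamma$. This is a rational linear program of size $\mathrm{poly}(N,d^r)$, so it can be solved exactly in time $\mathrm{poly}(N,d^r)$.

By Lemma 6, every $S^*$ with gap at most $\gamma$ yields a feasible solution of cost $\operatorname{risk}(S^*)$. If the program is infeasible, we report that there is no such $S^*$. Otherwise, we output the channel of a random prefix $S$ of an optimal transcript. By Lemma 7 with $\xi=0$, its risk is as required and its gap is at most $\gamma+\sqrt{(\ln k)/(2r)}$.

The first claim follows with $r=\lceil\lceil\log_2k\rceil/\varepsilon^2\rceil$. For the second, take $\gamma=0$ and $r=\lceil\lceil\log_2k\rceil/\varepsilon\rceil$. Lemma 7 then gives $\operatorname{res}(S)\le(\ln k)/r<\varepsilon$. ∎

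Treating $\gamma$ as a variable and minimizing it approximates the least possible gap within $\varepsilon$ in the same time as the first claim.

### 6.3 Calibrated Scores

A *score* is a representation $F$ whose values are distributions on $[d]$. Its *calibration error within groups* is $\operatorname{cal}(F)=\mathbb E\,\mathrm{TV}(P_{Y\mid F,A},F)$. Its *Brier loss* is $\mathbb E\|F-\mathbf e_Y\|_2^2$, where $\mathbf e_y$ is the $y$-th unit vector. Every score with $\operatorname{cal}(F)=0$ is sufficient, so the case $\gamma=0$ below competes with all scores that are calibrated within groups.

**Corollary 17.** *Suppose that some score has gap at most $\gamma$. In time $\mathrm{poly}(N)\exp(O(\ln k\ln d/\varepsilon^2))$, we can compute a score $F$ with $\operatorname{cal}(F)\le\gamma+\varepsilon$ whose Brier loss exceeds that of any score with gap at most $\gamma$ by at most $\varepsilon$.*

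*Proof.* Let $b=\lceil1/\varepsilon\rceil$. Let $\mathcal D$ consist of the at most $d^b$ distributions on $[d]$ with denominator $b$, and let $\ell(v,a,y)=\frac12\|v-\mathbf e_y\|_2^2$.

Take a score $F^*$ with gap at most $\gamma$. The empirical distribution of $b$ fresh samples from $F^*$ lies in $\mathcal D$. It has conditional mean $F^*$ and expected squared distance at most $1/b$ from $F^*$. The optimal decision is at least as good as this random one. Thus $2\operatorname{risk}(F^*)$ is at most the Brier loss of $F^*$ plus $\varepsilon$.

Compute $S$ by Theorem 16 and return $F=P_{Y\mid S}$. This minimizes the Brier loss among all functions of $S$, so its loss is at most $2\operatorname{risk}(S)\le2\operatorname{risk}(F^*)$. Finally, $P_{Y\mid F,A}-F=\mathbb E[P_{Y\mid S,A}-P_{Y\mid S}\mid F,A]$, and Jensen's inequality gives $\operatorname{cal}(F)\le\operatorname{gap}(S)$. ∎

## 7 Unknown Distributions

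We now allow an arbitrary feature space. We are given independent samples of $X$ and a model $\hat\pi$ that maps each $x$ to a distribution on $[k]\times[d]$, together with a bound
$$\mathbb E\,\mathrm{TV}\big(\hat\pi(X),P_{A,Y\mid X}\big)\le\zeta.$$
Such a model is obtained by ordinary supervised learning. Xian and Zhao [31] post-process models of this kind for linear fairness criteria. Transcripts let us do so for sufficiency, using Blackwell's approachability argument [9].

**Theorem 18.** *Let $\gamma$ and $\tau$ be given, and suppose that some representation has gap at most $\gamma$ and risk at most $\tau$. With probability at least $9/10$, we can find a representation $S$ with*
$$\operatorname{gap}(S)\le\gamma+\varepsilon+8\zeta\qquad\text{and}\qquad\operatorname{risk}(S)\le\tau+\varepsilon+2\zeta.$$
*This takes $|\mathcal D|\exp(O(\ln k\ln d/\varepsilon^2))$ samples and evaluations of $\hat\pi$. The time for training and for evaluating $S$ is polynomial in this number and in the bit length of the numbers involved.*

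*Proof.* Let $r=\lceil2\lceil\log_2k\rceil/\varepsilon^2\rceil$. We view laws of $(T,A,Y)$ as vectors of dimension $M=|\mathcal D|kd^{r+1}$. Let $\Lambda$ be the set of probability vectors within total variation distance $\zeta$ of some law in $\Pi_\gamma$ of cost at most $\tau$. It is described by $\mathrm{poly}(M)$ linear constraints.

For a transcript with channel $q$, put $\Phi(q)=\mathbb E[q(\cdot\mid X)\otimes\hat\pi(X)]$. This vector is within distance $\zeta$ of the true law of $(T,A,Y)$. By Lemma 6, there is a channel $q^*$ with $\Phi(q^*)\in\Lambda$.

Start with $\theta_1=0\in\mathbb R^M$ and perform $R=\lceil14400M/\varepsilon^2\rceil$ rounds. Round $i$ has three steps.

1. Let $q_i$ map $x$ to the first $\omega\in\mathcal D\times[d]^r$ that minimizes $\langle\theta_i,\mathbf e_\omega\otimes\hat\pi(x)\rangle$.
2. Let $p_i\in\Lambda$ maximize $\langle\theta_i,p\rangle$, using a basic optimal solution of the linear program.
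3. Draw a fresh sample $x_i$. Set $g_i=\mathbf e_{q_i(x_i)}\otimes\hat\pi(x_i)$ and $\theta_{i+1}=\theta_i+g_i-p_i$.

Given the earlier rounds, $g_i$ has mean $\Phi(q_i)$, and
$$\langle\theta_i,\Phi(q_i)\rangle\le\langle\theta_i,\Phi(q^*)\rangle\le\langle\theta_i,p_i\rangle.$$
Since $\|g_i-p_i\|_2^2\le2$, it follows that $\mathbb E\|\theta_{R+1}\|_2^2\le2R$. The vectors $\Phi(q_i)-g_i$ are martingale differences with second moment at most 1, so their sum has second moment at most $R$.

Let $\bar q$ and $\bar p$ be the averages of the $q_i$ and the $p_i$. Then $\bar p\in\Lambda$, and $R(\Phi(\bar q)-\bar p)$ is $\theta_{R+1}$ plus the martingale sum. Hence
$$\mathbb E\,\mathrm{TV}(\Phi(\bar q),\bar p)\le\frac{\sqrt M}2\cdot\frac{\sqrt2+1}{\sqrt R}\le\frac\varepsilon{80}.$$
By Markov's inequality, this distance is at most $\varepsilon/8$ with probability at least $9/10$.

In that event, the true law of $(T,A,Y)$ under $\bar q$ is within $\xi=\varepsilon/8+2\zeta$ of a law in $\Pi_\gamma$ of cost at most $\tau$. Its own cost is then at most $\tau+\xi$. We return a random prefix of this transcript. By Lemma 7, its risk is at most $\tau+\xi$ and its gap is at most $\gamma+4\xi+\varepsilon/2=\gamma+\varepsilon+8\zeta$. ∎
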